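# A Short Proof of Healthy-State Stability for Discrete-Time SIS Processes, and Its One Exceptional Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Paré, Liu, Beck, Kirwan, and Başar study a discrete-time susceptible-infected-susceptible (SIS) model on a strongly connected network, with a step size that keeps the state in $[0,1]^n$. Their main stability theorem says that the healthy state is globally asymptotically stable whenever the linearization there has spectral radius at most one. As stated, this fails in exactly one case: the spectral radius equals one, every agent heals completely in one step, and the graph is periodic. We prove the theorem in all other cases from a single inequality for a weighted maximum norm. The only outside result used is the Perron–Frobenius theorem. The same inequality gives explicit convergence rates in those cases. We also show that the spectral condition is equivalent to uniqueness of the healthy equilibrium in $[0,1]^n$, even in the exceptional case.

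## I. Introduction

A basic question about an epidemic on a network is whether it dies out. For SIS models the answer is governed by an eigenvalue, as Lajmanovich and Yorke showed in continuous time [1]. This paper concerns the discrete-time model, whose linearization at the healthy state is a nonnegative matrix $M$ with spectral radius $\rho$.

In [2, Theorem 1], Paré *et al.* state that, under Assumptions 1–5 below, $\rho\le1$ makes the healthy state asymptotically stable with domain of attraction $[0,1]^n$. They use two lemmas on diagonal solutions of Lyapunov matrix inequalities, and two chains of estimates on quadratic forms, one for $\rho<1$ and one for $\rho=1$. The abstract of the erratum [3] lists corrections to an assumption and to the identification results, but none to this theorem. In [4], Paré *et al.* treat competing viruses using quadratic Lyapunov functions and LaSalle's invariance principle.

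The case $\rho<1$ is known to be easy. In [5], Prasse and Van Mieghem bound the state by that of the linearized system. In [6], Dung and Ly use such a bound to reprove stability for $\rho<1$ in a variant of the model. This bound gives no decay when $\rho=1$. In [7], Liu *et al.* handle a comparison matrix of spectral radius one with a left Perron vector and LaSalle's principle. Their result concerns the endemic state and assumes a smaller step size.

We give a direct argument that includes $\rho=1$ and needs no matrix inequality, Lyapunov theorem, or invariance principle. The statement in [2] cannot be proved verbatim, since it has a two-agent counterexample (Section IV). We therefore determine exactly which parameters make it false, and prove it for all the others with no further assumption. We have not found this exception, or this proof of the case $\rho=1$, in earlier work.

The ingredients are classical. Weighted maximum norms are standard for positive systems [8]. Using a positive matrix power to pass a loss in one coordinate to all coordinates is the usual argument for regular Markov chains [9]. What shortens the proof is applying the state-dependent transition matrix to the right Perron vector, which produces a loss term that vanishes only at the healthy state.

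Section II recalls the model. Section III contains the results and their proofs. Section IV gives two examples, and Section V concludes.

### A. Notation

We write $[n]=\{1,\dots,n\}$. Superscripts on the state $x^k$ and on $X^k=\mathrm{diag}(x^k)$ denote time, while $M^m$ is a matrix power. Inequalities between vectors or matrices are entrywise, and $\gg$ means strict inequality in every entry. The vectors of zeros and ones are $\mathbf 0$ and $\mathbf 1$. The largest real part of an eigenvalue of $A$ is $s_1(A)$.

## II. SIS Model

Agent $i\in[n]$ has infection level $x_i^k$ and healing rate $\delta_i$, and is infected by agent $j$ at rate $\beta_{ij}$. With step size $h>0$, the model of [2] is

$$
x_i^{k+1}=(1-h\delta_i)\,x_i^k+(1-x_i^k)\,h\sum_{j=1}^n\beta_{ij}x_j^k. \tag{1}
$$

Let $B=[\beta_{ij}]$ and $D=\mathrm{diag}(\delta_i)$, and put

$$
M=I-hD+hB,\qquad \rho=s_1(M).
$$

Then (1) becomes

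$$
x^{k+1}=(M-hX^kB)\,x^k. \tag{2}
$$

The equilibrium $\mathbf 0$ is called the *healthy state*.

## III. Analysis

We work under the five hypotheses of [2].

**Assumption 1.** The initial state lies in $[0,1]^n$.

**Assumption 2.** All the rates $\delta_i$ and $\beta_{ij}$ are nonnegative.

**Assumption 3.** Each agent $i$ satisfies $h\delta_i\le1$ and $h\sum_{j=1}^n\beta_{ij}\le1$.

**Assumption 4.** The step $h$ is nonzero, and some off-diagonal entry of $B$ is positive. In particular, $n\ge2$.

**Assumption 5.** The graph of $B$ is strongly connected, that is, $B$ is irreducible.

**Lemma 1.** *Under Assumptions 1–3, for every $k\ge0$,*

$$
x^k\in[0,1]^n\qquad\text{and}\qquad 0\le M-hX^kB\le M.
$$

*Proof.* If $x^k\in[0,1]^n$, the two terms on the right of (1) lie in $[0,x_i^k]$ and $[0,1-x_i^k]$, respectively. The first claim follows by induction, as in [2]. For the second, both $M-hX^kB=(I-hD)+h(I-X^k)B$ and $hX^kB$ are nonnegative. ∎

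**Definition 1.** The healthy state is *stable* if $\sup_k\|x^k\|\to0$ as $x^0\to\mathbf 0$ in $[0,1]^n$. It is *asymptotically stable with domain of attraction $[0,1]^n$* if, in addition, $x^k\to\mathbf 0$ for every $x^0\in[0,1]^n$.

**Definition 2.** An irreducible nonnegative matrix $A$ is *periodic* if $[n]$ can be partitioned into nonempty sets $C_0,\dots,C_{p-1}$, with $p\ge2$, such that $a_{ij}>0$ and $j\in C_r$ imply $i\in C_{r+1}$. The indices of the sets are taken modulo $p$.

Under Assumptions 2–5, $M$ is nonnegative and irreducible. A periodic matrix has zero diagonal, and the diagonal entries of $M$ are $(1-h\delta_i)+h\beta_{ii}$. Hence $M$ is periodic if and only if $hD=I$ and $B$ is periodic.

**Theorem 1.** *Let Assumptions 1–5 hold, and let $\rho=s_1(I-hD+hB)\le1$. Then the healthy state of (1) is asymptotically stable with domain of attraction $[0,1]^n$, unless*

$$
\rho=1,\qquad hD=I,\qquad\text{and}\qquad B\text{ is periodic}. \tag{E}
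$$

Proposition 1 below shows that the conclusion is false whenever (E) holds. The proof of the theorem relies on one textbook fact.

**Lemma 2** (Perron–Frobenius [10, Theorem 2.7 and Section 2.2]). *Let $A$ be an irreducible nonnegative $n\times n$ matrix, $n\ge2$. Then $s_1(A)$ is the spectral radius of $A$, and $Av=s_1(A)v$ for some $v\gg\mathbf 0$. If $A$ is not periodic, then $A^m\gg0$ for some $m\ge1$.*

From now on, fix $v\gg\mathbf 0$ with $Mv=\rho v$. Since $B$ is irreducible, it has no zero row, so $Bv\gg\mathbf 0$.

*Proof of Theorem 1.* Let $c_k=\max_i x_i^k/v_i$, a weighted maximum norm of $x^k$. Applying the nonnegative matrix $M-hX^kB$ to both sides of $x^k\le c_kv$ gives

$$
x^{k+1}\le c_k\,\big(\rho v-hX^kBv\big). \tag{3}
$$

Thus $c_{k+1}\le\rho c_k$. This proves stability, and it proves convergence if $\rho<1$.

Let $\rho=1$. Since (E) fails, $M$ is not periodic, so $M^m\gg0$ for some $m$. Therefore

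$$
\gamma:=h\min_{i,j}\frac{[M^m]_{ij}\,v_j\,(Bv)_j}{v_i}>0.
$$

Given $k$, choose $j$ with $x_j^k=c_kv_j$. Use Lemma 1, then (3) and $M^mv=v$, keeping only the $j$th entry of the nonnegative vector $X^kBv$. For every $i$ this gives

$$
x_i^{k+m+1}\le\big(M^mx^{k+1}\big)_i
\le c_k\big(v_i-h[M^m]_{ij}\,x_j^k\,(Bv)_j\big)
\le\big(c_k-\gamma c_k^2\big)v_i.
$$

That is,

$$
c_{k+m+1}\le c_k-\gamma c_k^2. \tag{4}
$$

The nonincreasing sequence $c_k$ has a limit $c\ge0$, and (4) gives $c\le c-\gamma c^2$. Hence $c=0$. ∎

**Remark 1.** By (2), the nonlinearity removes $hX^kBx^k$ at each step. The quadratic argument of [2] relies on this loss at $\rho=1$, and so does an argument based on a left Perron vector. However, the loss can vanish at nonzero states, for instance when only agent $i$ is infected and $\beta_{ii}=0$. The last step of the proof in [2] overlooks this: it infers $x^k=\mathbf 0$ from $(X^kBx^k)^\top P_2Mx^k=0$, where $P_2$ is a positive diagonal matrix. A repair through LaSalle's principle must also analyze the trajectories along which the loss stays zero. In (3), the loss appears as $hX^kBv$ instead, and this is nonzero whenever $x^k$ is.

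The proof also gives rates of convergence.

**Corollary 1.** *Let Assumptions 1–5 hold, and let $c_k$, $m$, and $\gamma$ be as above. If $\rho<1$, then $x^k\le c_0\rho^kv$. If $\rho=1$ and (E) fails, then*

$$
x^k\le\frac{c_0}{1+\gamma c_0\lfloor k/(m+1)\rfloor}\,v.
$$

*Proof.* The first bound follows from $c_{k+1}\le\rho c_k$. For the second, let $g(t)=t/(1+\gamma t)$. For $t\ge0$ we have $t-\gamma t^2\le g(t)$, so (4) gives $c_{k+m+1}\le g(c_k)$. The function $g$ is increasing, and its $q$th iterate is $t/(1+q\gamma t)$. Take $q=\lfloor k/(m+1)\rfloor$ and use $c_k\le c_{q(m+1)}$. ∎

Next we show that no part of the exception can be removed.

**Proposition 1.** *Let Assumptions 1–5 and (E) hold. Then (1) has nonzero periodic orbits in $[0,1]^n$ arbitrarily close to $\mathbf 0$. In particular, the healthy state is not even locally asymptotically stable.*

*Proof.* Here $M=hB$. Take the sets $C_r$ from Definition 2, and let $v^{(r)}$ equal $v$ on $C_r$ and zero elsewhere. The vector $Mv^{(r)}$ is supported in $C_{r+1}$, and $\sum_rMv^{(r)}=Mv=v$. Hence $Mv^{(r)}=v^{(r+1)}$.

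Let $0<\varepsilon\le1/\max_iv_i$, and suppose $x^k=\varepsilon v^{(r)}$. Then $x^k$ and $hBx^k=\varepsilon v^{(r+1)}$ have disjoint supports, so $X^kBx^k=\mathbf 0$. By (2), $x^{k+1}=\varepsilon v^{(r+1)}$. The orbit of $\varepsilon v^{(0)}$ therefore has period $p$. ∎

In [2], uniqueness of the healthy equilibrium is deduced from the stability theorem, so case (E) needs another argument. We first treat $\rho>1$. The fixed-point formulation used here is standard (see, e.g., [5], [11]), and the proof is included for completeness.

**Proposition 2.** *Under Assumptions 1–5, if $\rho>1$, then (1) has an equilibrium $x^*$ with $\mathbf 0\ll x^*\le\mathbf 1$.*

*Proof.* We have $h(B-D)v=(\rho-1)v\gg\mathbf 0$. So there is an $\varepsilon>0$ with $\varepsilon v\le\mathbf 1$ and $(1-\varepsilon v_i)(Bv)_i\ge\delta_iv_i$ for all $i$. For $x\gg\mathbf 0$, define

$$
T_i(x)=\frac{(Bx)_i}{\delta_i+(Bx)_i}.
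$$

The map $T$ is continuous, order-preserving, and bounded above by $\mathbf 1$. The choice of $\varepsilon$ gives $T(\varepsilon v)\ge\varepsilon v$. The iterates of $\varepsilon v$ under $T$ therefore increase to a fixed point $x^*$ with $\varepsilon v\le x^*\le\mathbf 1$. Finally, $T(x^*)=x^*$ says that $(1-x_i^*)(Bx^*)_i=\delta_ix_i^*$ for all $i$, which is the equilibrium equation of (1). ∎

We can now recover [2, Theorem 2], with no exception.

**Theorem 2.** *Let Assumptions 1–5 hold. Then (1) has no equilibrium in $[0,1]^n$ other than $\mathbf 0$ if and only if $\rho\le1$.*

*Proof.* Proposition 2 covers $\rho>1$. Let $\rho\le1$, and suppose $x\in[0,1]^n$ is a nonzero equilibrium. Let $c=\max_ix_i/v_i>0$ be attained at $j$. Applied to the constant trajectory at $x$, inequality (3) gives

$$
cv_j=x_j\le c\big(\rho v_j-hx_j(Bv)_j\big)<cv_j,
$$

a contradiction. ∎

**Remark 2.** Case (E) cannot occur if $h\delta_i<1$ or $\beta_{ii}>0$ for even one agent. In particular, it is excluded by the stronger condition $h(\delta_i+\sum_j\beta_{ij})\le1$ used in [5], [7]. For homogeneous spread on a connected undirected graph, with $B=\beta A$ and $D=\delta I$, case (E) means that $s_1(A)=\delta/\beta$, $h\delta=1$, and the graph is bipartite.

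## IV. Examples

Take $n=2$, $h=1$, $\beta_{11}=\beta_{22}=0$, and $\delta_1=\delta_2=\beta_{12}=\beta_{21}=a$, where $0<a\le1$. Assumptions 2–5 hold, and

$$
M=\begin{bmatrix}1-a&a\\a&1-a\end{bmatrix},\qquad\rho=1.
$$

For $a=1$, the model is

$$
x_1^{k+1}=(1-x_1^k)\,x_2^k,\qquad x_2^{k+1}=(1-x_2^k)\,x_1^k.
$$

It maps $(\varepsilon,0)$ to $(0,\varepsilon)$ and back, for every $\varepsilon\in(0,1]$. This is the counterexample to [2, Theorem 1] announced in the introduction.

For $a=1/2$, Theorem 1 applies. Starting from $x^0=\mathbf 1$, we have $x^k=t_k\mathbf 1$, where $t_{k+1}=t_k-t_k^2/2$ and $0<t_k\le1$. Then

$$
\frac1{t_{k+1}}=\frac1{t_k}+\frac1{2-t_k}\le\frac1{t_k}+1,
$$

so $t_k\ge1/(k+1)$. Thus the order $1/k$ in Corollary 1 cannot be improved in general.

## V. Conclusion

Under Assumptions 1–5 and $\rho\le1$, the healthy state is asymptotically stable with domain of attraction $[0,1]^n$ exactly when (E) fails. Outside (E), inequality (3) gives stability, convergence, and a rate that is geometric below the threshold and $O(1/k)$ at it. The same inequality rules out nonzero equilibria in $[0,1]^n$ whenever $\rho\le1$. It would be natural to try this argument on the competing-virus model of [4] and on time-varying networks.
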